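# Roots of unity and lower bounds for spatial frequency formulas in optimal control of finite-extent evolution systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the infinite-horizon linear quadratic regulator (LQR), with distributed control and unit weights, for $\phi_t+w(-i\partial_x)\phi=u$ on a finite interval with well-posed boundary conditions. Li, Fokas and Savla represent optimal control by contour integrals that couple each spatial frequency to finitely many others. They leave open the case in which $w$ has non-real coefficients. We bound from below the number of coupled frequencies, called the branch number, allowing arbitrary finite-rank corrections.

Let $w=\alpha q+\beta$ with $q$ real of degree $n$, and let the boundary conditions be non-self-adjoint for $q(-i\partial_x)$. If $-\alpha/\bar\alpha$ is a root of unity of order $m\ge2$, the branch number of the optimal gain lies between $m$ and $mn$. Otherwise it is infinite, and no finite sum of compositions of such integrals equals the gain. This covers the Airy equation with separated boundary conditions. The branch number is also infinite for almost every parabolic $w$ of even degree $n$ with $n/2$ conditions at each end, and for dissipative advection–diffusion with nonzero advection and Dirichlet conditions at all but countably many diffusivities.

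## I. Introduction

Linear evolution PDEs on an interval model diffusion, transport and dispersive waves. When actuators are spread over the interval, the standard feedback design is LQR [1]. Its gain solves an operator Riccati equation, and a formula for the gain shows how each actuator uses the state.

On the whole line, the Fourier transform reduces the Riccati equation to one quadratic equation per frequency [2]. On an interval with suitable symmetry, the method of images gives a Toeplitz plus Hankel gain, which couples $k$ to $\pm k$ [3]. Li, Fokas and Savla [4] use the unified transform [5] to obtain contour integrals that couple each frequency to $n$ frequencies, where $n$ is the order of the PDE. They identify two obstacles when the symbol $w$ has non-real coefficients. For the Airy equation their contours cannot be deformed, and for advection–diffusion the unknown boundary values cannot be eliminated. Later work represents each optimal trajectory by a complex integral, but with a nonconstructive measure [6]. This leaves open whether better contours, more frequencies, or several transforms in succession would give a finite formula.

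To address this question we use displacement rank, introduced by Kailath and coauthors [7], [8]. Low-rank identities for operator Riccati equations go back to [9], and approximate rank structure of Riccati solutions is established in [10]. These works supply upper bounds. We prove lower bounds that hold for all constant-coefficient displacement operators at once. The results are as follows.

- The elimination step of [4] requires $w=\alpha q+\beta$ with $q$ real. In this class, non-self-adjoint boundary conditions force at least $m$ frequency branches if $-\alpha/\bar\alpha$ has finite order $m\ge2$. They force infinitely many otherwise (Theorem 1).
- For finite $m$, the gain commutes up to finite rank with a Chebyshev polynomial in the real part of the symbol. Hence $mn$ branches suffice (Theorem 2).
- With $n/2$ conditions at each end, almost every parabolic equation of order $n$ needs infinitely many branches (Theorem 3).

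The argument has three steps. First, we show that, modulo finite rank, the gain $P$ and its residual $R$ in the whole-line Riccati equation satisfy $RP=\eta PR$, where $\eta=-\alpha/\bar\alpha$. Second, we show that too few branches make $R$ nilpotent, which forces self-adjoint boundary conditions. Third, we pass to general parabolic equations by analytic continuation in the coefficients. Two phenomena in other subjects are analogous, although we use neither: the finite-group criterion for quarter-plane walks [11], and Chebyshev identities for variables that commute up to a root of unity [12].

Section II formulates the problem and Section III treats the transport equation. Sections IV–VI prove the three theorems. Section VII gives examples and Section VIII concludes. Cited results are stated in the Appendix.

We write $D=-i\partial_x$, $\mathcal L^2=L^2(0,L)$ and $\hat f(k)=\int_0^Le^{-ikx}f(x)\,dx$. Test functions are elements of $C_c^\infty(0,L)$. Their closure $H_0^N$ has finite codimension in the Sobolev space $H^N=H^N(0,L)$. For a polynomial $w=w_{\rm Re}+iw_{\rm Im}$, with $w_{\rm Re}$ and $w_{\rm Im}$ real polynomials, we set $\bar w=w_{\rm Re}-iw_{\rm Im}$. The Chebyshev polynomial $T_m$ is defined by $T_m(\cosh y)=\cosh my$.

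## II. Problem formulation

### A. The regulator

Let $w$ be a complex polynomial of degree $n\ge1$. The problem is to minimize

$$\int_0^\infty\big(\|\phi\|^2+\|u\|^2\big)\,dt\quad\text{subject to}\quad \phi_t+A\phi=u,\qquad\phi(0)=\phi_0. \tag{1}$$

**Assumption 1.** The operator $A$ is $w(D)$ on a domain $\mathcal D\subset H^n$ defined by $n$ independent homogeneous linear conditions on the boundary values. Moreover, $-A$ generates a strongly continuous semigroup on $\mathcal L^2$.

The conditions may couple the two ends. A formula for general boundary data specializes to zero data, so homogeneous conditions suffice for lower bounds.

By Lemma 5 in the Appendix, optimal control is $u=-P\phi$ and the optimal cost is $\langle P\phi_0,\phi_0\rangle$, with $P\ge0$ bounded. The gain $P$ maps $\mathcal D$ into $\operatorname{dom}A^*\subset H^n$, and

$$\bar w(D)Pf+Pw(D)f+P^2f=f,\qquad f\in\mathcal D. \tag{2}$$

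It is injective, since a nonzero initial state has positive cost.

### B. Frequency branches

For a bounded operator $K$ on $\mathcal L^2$ and a polynomial $Q=\sum Q_{jl}X^jY^l$, define

$$Q[K]=\sum Q_{jl}D^jKD^l$$

as a map from test functions to distributions on $(0,L)$. The polynomials for which $Q[K]$ has finite rank form an ideal $\mathcal I(K)$.

**Definition 1.** The *branch number* of $K$ is

$$\operatorname{br}(K)=\min\{\deg_XQ:\ 0\ne Q\in\mathcal I(K)\},$$

with $\min\emptyset=\infty$. We call $K$ *elementary* if $Q[K]=0$ for some $Q\neq0$. A *finite formula* is a finite sum of finite products of elementary operators and bounded finite-rank operators.

**Example 1.** Consider a bounded operator

$$Kf(x)=\sum_j\int_{\gamma_j}e^{ikx}\hat f(\lambda_j(k))\,d\mu_j(k), \tag{3}$$

where all pairs $(k,\lambda_j(k))$ lie on one algebraic curve $Q=0$. The contours and measures are arbitrary, provided (3) converges as a distribution for test functions $f$. Passing to $Q[K]$ multiplies the integrands by $Q(k,\lambda_j(k))=0$. Thus $K$ is elementary. The degree $\deg_XQ$ counts the output frequencies that the curve couples to one input frequency.

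Toeplitz plus Hankel operators have $Q=X^2-Y^2$. Multiplication by an exponential is elementary. So is every bounded operator commuting with a nonconstant $v(D)$ under any boundary conditions, with $Q=v(X)-v(Y)$.

**Remark 1.** For $w=k^n$ and zero boundary data, the procedure of [4] expresses $u(\cdot,t)$ in the form (3), with $f=\phi_0$ and $Q=X^n-Y^n$. If one polynomial annihilates the optimal map $\phi_0\mapsto u(\cdot,t)$ for all $t>0$, then letting $t\downarrow0$ shows that it annihilates $P$. We therefore study $P$.

**Proposition 1.** *Every finite formula has finite branch number.*

*Proof.* For a sum, multiply the two polynomials. For a product, let $Vf=i\int_0^xf$, so that $DV=I$. If $Q$ has degree at most $d$ in each variable, then on test functions

$$Q[K]=D^d\Big(\sum Q_{jl}V^{d-j}KV^{d-l}\Big)D^d.$$

The operator $D^d$ has a finite-dimensional kernel on distributions, and $D^dC_c^\infty$ has finite codimension in $C_c^\infty$. Hence $\operatorname{br}(K)<\infty$ if and only if $\sum G_{jl}V^jKV^l$ has finite rank for some polynomial $G\ne0$.

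Let $G_1(X,Y)$ and $G_2(Y,W)$ be such polynomials for $K_1$ and $K_2$. A nonzero polynomial in $V$ has dense range, so we may remove from $G_1$ any factor depending only on $Y$. Then $G_1$ and $G_2$ are coprime. The ideal they generate therefore contains a nonzero polynomial in $X,W$ alone. The substitution $X^aY^bW^c\mapsto V^aK_1V^bK_2V^c$ sends every multiple of $G_1$ or $G_2$ to a finite-rank operator. Thus $\operatorname{br}(K_1K_2)<\infty$. ∎

### C. Symbols admitting elimination

Sections IV and V use the following assumption.

**Assumption 2.** $w=\alpha q+\beta$, where $q$ is a real polynomial and $\alpha,\beta\in\mathbb C$.

**Remark 2.** This is the requirement for Step 3 in [4, Table I], which asks for $n$ distinct common solutions of $w_{\rm Re}(\lambda)=w_{\rm Re}(k)$ and $w_{\rm Im}(\lambda)=w_{\rm Im}(k)$. Indeed, two polynomials of degree at most $n$ with $n$ common roots are linearly dependent.

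Let $Z$ be $q(D)$ on the domain $\mathcal D$, and set

$$\eta=-\frac{\alpha}{\bar\alpha},\qquad m=\begin{cases}\text{the order of }\eta,&\eta\neq1\text{ is a root of unity},\\ \infty,&\text{otherwise}.\end{cases}$$

An imaginary constant in $w$ cancels from (2). A real affine change of $q$ affects neither $\eta$ nor self-adjointness of $Z$. We may therefore work in one of two cases:

- **Case A** ($\eta\ne1$): $w=\alpha q$, with $q=w_{\rm Re}$, $\alpha=1+i\tan\theta$ and $\eta=-e^{2i\theta}$.
- **Case B** ($\eta=1$): $w=iq+c$, with $c$ real and $\alpha=i$.

If $Z$ is self-adjoint, the spectral theorem gives $P=\sqrt{Z^2+I}-Z$ in Case A and $P=(\sqrt{c^2+1}-c)I$ in Case B. Then $P$ is elementary and $\operatorname{br}(P)\le n$. It remains to treat the other boundary conditions.

## III. Motivating example: the transport equation

Consider $\phi_t+\phi_x=u$ with $\phi(0,t)=0$. Multiplication by $p(x)$ solves (2) when $p'=p^2-1$ and $p(L)=0$. This gives the familiar gain

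$$p(x)=\tanh(L-x)=1+2\sum_{j\ge1}(-1)^je^{-2j(L-x)},\qquad x<L.$$

Each term shifts the frequency by a different imaginary amount, and no finite set of branches can replace them. To see this, write $Q=\sum_l r_l(X-Y)Y^l$. Then $Q[P]=\sum_l(r_l(D)p)D^l$ is a differential operator, so it has finite rank only if every $r_l(D)p$ vanishes. Since $\tanh$ has poles, this forces $Q=0$.

The growth comes from the quadratic term in the Riccati equation: the $j$th derivative of $p$ is a polynomial of degree $j+1$ in $p$. The next section uses this mechanism without knowing $P$.

## IV. Lower bound on the number of branches

**Theorem 1.** *Under Assumptions 1 and 2, if $Z$ is not self-adjoint, then $\operatorname{br}(P)\ge m$. If also $m=\infty$, no finite formula equals $P$.*

**Remark 3.** For odd $n$, separated conditions are never self-adjoint. One end has at least $(n+1)/2$ free boundary values, and the nondegenerate boundary form on $\mathbb C^n$ cannot vanish on a subspace of that dimension.

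### A. Operators modulo finite rank

Call a subspace of $\mathcal L^2$ *large* if it contains a finite-codimensional subspace of some $H^N$. Finite intersections of large subspaces are large. A linear map from a large subspace into $\mathcal L^2$ is *admissible* if preimages of large subspaces are large. It suffices to check this for the spaces $H^N$. Identifying admissible maps that agree on a large subspace gives an algebra $\mathcal A$ with $I\ne0$.

Every nonzero polynomial $r(D)$ is invertible in $\mathcal A$. Its inverse solves $r(D)g=f$ with zero Cauchy data at $x=0$. Thus $r(D)$ is defined for every $r$ in the field $\mathbb F=\mathbb C(k)$.

**Lemma 1.** *The gain $P$ is admissible, and the following hold in $\mathcal A$.*

1. *If $PK=0$, then $K=0$.*
2. *If $K$ is nilpotent and is symmetric on a large subspace, then $K=0$.*
3. *If $Q\in\mathcal I(P)$, then $\sum Q_{jl}D^jPD^l=0$.*

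*Proof.* We show by induction that $P$ maps a finite-codimensional subspace $U_j\subset H^{jn}$ into $H^{jn}$. Take $U_0=\mathcal L^2$ and

$$U_{j+1}=\{f\in H^{(j+1)n}\cap\mathcal D\cap U_j:\ w(D)f\in U_j,\ Pf\in U_j\}.$$

This imposes finitely many linear conditions on $H^{(j+1)n}$. For $f\in U_{j+1}$, equation (2) gives $\bar w(D)Pf\in H^{jn}$, so $Pf\in H^{(j+1)n}$.

Statement 1 follows from injectivity of $P$. For statement 2, the identity $\|K^jf\|^2=\langle K^{2j}f,f\rangle$ holds on a large subspace. Thus $K^{2j}=0$ implies $K^j=0$, and we iterate. For statement 3, take $N\ge\deg_YQ$. By continuity, $Q[P]$ has the same finite-dimensional range on $H_0^N$ as on test functions. Its kernel is therefore large. ∎

### B. The residual of the whole-line equation

On the whole line, the gain has symbol $\hat p$ with $\hat p^2+2\hat p\,w_{\rm Re}-1=0$. Define the residual

$$R=P^2+2Pw_{\rm Re}(D)-I.$$

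**Lemma 2.** *The operator $i\alpha R$ is symmetric on $\mathcal D$, and $RP=\eta PR$ in $\mathcal A$. If $R=0$ in $\mathcal A$, then $Z$ is self-adjoint.*

*Proof.* In Case B, $R$ is a real polynomial in $P$, and the first two claims are immediate. In Case A, put $R^\dagger=P^2+2q(D)P-I$. Since $P\mathcal D\subset\operatorname{dom}Z^*$, we have $\langle Rf,g\rangle=\langle f,R^\dagger g\rangle$ on $\mathcal D$. As $\alpha+\bar\alpha=2$, equation (2) reads $\bar\alpha R^\dagger+\alpha R=0$. This proves symmetry and gives $RP=PR^\dagger=\eta PR$.

Now suppose $R=0$ in $\mathcal A$. Then $R$ has finite rank on $\mathcal D\cap H^N$ for some $N$. By density and continuity in the $H^n$ norm, $E=R\mathcal D$ is finite-dimensional. Let $f\in\mathcal D\cap E^\perp$. Symmetry gives $Rf=0$, and we claim that $\langle Zf,f\rangle$ is real.

In Case A we have $2PZf=f-P^2f$, and so

$$\langle f,Zf\rangle=2\langle PZf,Zf\rangle+\tfrac12\langle Pf,f-P^2f\rangle\in\mathbb R.$$

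In Case B we have $R=(P+p^{-1})(P-p)$ with $p=\sqrt{c^2+1}-c>0$, and so $Pf=pf$. Pairing (2) with $f$ gives

$$2p\operatorname{Im}\langle Zf,f\rangle=(p^2+2cp-1)\|f\|^2=0.$$

For arbitrary $f\in\mathcal D$, there is a test function $h$ with $f-h\perp E$. The number $\operatorname{Im}\langle Zf,f\rangle$ depends only on boundary values, so it vanishes as well. Thus $Z$ is symmetric. The domains of $Z$ and $Z^*$ both have codimension $n$ in $H^n$, so they coincide. ∎

### C. Proof of the lower bound

In $\mathcal A$ we have $Z=q(D)$. Theorem 1 follows from an independence statement.

**Proposition 2.** *Suppose $Z$ is not self-adjoint and $d<m$. If $\sum_{j=0}^dZ^jP\,r_j(D)=0$ in $\mathcal A$, with $r_j\in\mathbb F$, then all $r_j$ vanish.*

*Proof.* Assume a nontrivial relation holds. By Lemmas 1 and 2, it is enough to prove that $R$ is nilpotent.

*1) Ordering the factors.* Define $\operatorname{Op}:\mathbb F[z]\to\mathcal A$ by

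$$\operatorname{Op}\Big(\sum z^js_j(k)\Big)=\sum P^js_j(D).$$

Its kernel $J$ is an ideal, because $\operatorname{Op}(z\sigma)=P\operatorname{Op}(\sigma)$ and $\operatorname{Op}(\sigma s)=\operatorname{Op}(\sigma)s(D)$ for $s\in\mathbb F$. Also,

$$R=\operatorname{Op}(\varrho),\qquad \varrho(z)=z^2+2w_{\rm Re}(k)z-1.$$

Equation (2) and induction give, for $j\ge1$,

$$ZP^j=\begin{cases}\eta^jP^jZ+\tfrac12(1-\eta^j)(P^{j-1}-P^{j+1}),&\text{Case A},\\ P^jZ-ijP^{j-1}R,&\text{Case B}.\end{cases} \tag{4}$$

The coefficient of $P^{j+1}$ is a nonzero constant for $1\le j<m$. Consequently, for $0\le j<m$, we have $Z^jP=\operatorname{Op}(\sigma_j)$, where $\sigma_j\in\mathbb C[k][z]$ has degree $j+1$ in $z$ and a nonzero constant leading coefficient.

Thus $\sum r_j\sigma_j$ is a nonzero element of $J$. The monic generator $\sigma$ of $J$ has degree $N$ with $1\le N\le d+1\le m$. Statement 1 of Lemma 1 gives $\sigma(0)\ne0$.

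*2) Case B.* By (4),

$$Z\operatorname{Op}(\sigma)-\operatorname{Op}(\sigma)Z=-i\operatorname{Op}(\varrho\,\partial_z\sigma).$$

Hence $\sigma$ divides $\varrho\,\partial_z\sigma$. Every root of $\sigma$ in the algebraic closure of $\mathbb F$ is then a root of $\varrho$. So $\sigma$ divides $\varrho^N$, and $R^N=0$.

*3) Case A.* The relation $RP=\eta PR$ gives, for every $s\in\mathbb F[z]$,

$$R\operatorname{Op}(s)=\operatorname{Op}\big(\varrho(z)s(\eta z)\big). \tag{5}$$

Set $\varrho_j(z)=\varrho(z)\varrho(\eta z)\cdots\varrho(\eta^{j-1}z)$. Iterating (5) from $s=1$ and from $s=\sigma$ gives

$$R^j=\operatorname{Op}(\varrho_j),\qquad \sigma(z)\ \text{ divides }\ \varrho_j(z)\sigma(\eta^jz). \tag{6}$$

Suppose that each root $\tau$ of $\sigma$ satisfies $\sigma(\eta^j\tau)\ne0$ for some $j\le N$. By (6), the multiplicity of $\tau$ in $\sigma$ is at most its multiplicity in $\varrho_N$. Thus $\sigma$ divides $\varrho_N$, and $R^N=0$.

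*4) Excluding a complete orbit of roots.* The remaining possibility is that $\tau,\eta\tau,\dots,\eta^N\tau$ are all roots. Two of them coincide and $\tau\neq0$, so $m\le N$. Hence $N=m=d+1$ and

$$\sigma=z^m-\mu(k),\qquad\mu\in\mathbb F.$$

After rescaling the relation, we have $\sigma=\sum_{j<m}r_j\sigma_j$. Comparing the coefficients of $z^m,\dots,z$ in turn shows that the $r_j$ are polynomials. Therefore $\mu$ is a polynomial, and $P^m=\mu(D)$ on a large subspace.

If $\mu$ were nonconstant, the functions $e^{2\pi ijx/L}$ with $|\mu(2\pi j/L)|>\|P\|^m$ would span an infinite-dimensional space. This space meets every large subspace nontrivially, and its nonzero elements satisfy $\|\mu(D)f\|>\|P^mf\|$. So $\mu$ is constant. Since $P\ge0$, it follows that $P=\mu^{1/m}I$ on a large subspace. Then $N=1$, contradicting $m\ge2$. ∎

*Proof of Theorem 1.* Let $Q=\sum_{j\le d}X^jQ_j(Y)\in\mathcal I(P)$ with $Q_d\ne0$. By Lemma 1,

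$$D^dP=-\sum_{j<d}D^jP\,(Q_j/Q_d)(D).$$

The span of $P,\dots,D^{d-1}P$, with coefficients from $\mathbb F$ on the right, is therefore invariant under left multiplication by $D$. It has dimension at most $d$ and contains $P,ZP,\dots,Z^dP$. These elements are dependent, so Proposition 2 gives $d\ge m$. The last assertion follows from Proposition 1. ∎

## V. The Chebyshev displacement equation

When $m$ is finite, the branch number is finite for every choice of boundary conditions.

**Theorem 2.** *Under Assumptions 1 and 2, suppose $m<\infty$. Normalize $q=w_{\rm Re}$ and set $G_m(X,Y)=T_m(iX)-T_m(iY)$.*

1. *On test functions,*
$$\operatorname{rank}\big(T_m(iq(D))P-PT_m(iq(D))\big)\le(m-1)n.$$
*In particular, $\operatorname{br}(P)\le mn$.*
2. *If $Z$ is not self-adjoint, then $G(q(X),q(Y))\in\mathcal I(P)$ if and only if $G_m$ divides the polynomial $G$.*
3. *If $Z$ is not self-adjoint and $w=\alpha k^n+\beta$, then $(m-2)n<\operatorname{br}(P)\le mn$.*

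**Remark 4.** The sesquilinear form of the commutator in statement 1 has finite rank on $H_0^{mn}$, and hence on $H^{mn}$. Testing it on exponentials gives

$$\widehat{Pe^{i\lambda\cdot}}(k)=\frac{\sum_ja_j(k)b_j(\lambda)}{T_m(iq(k))-T_m(iq(\lambda))},$$

with finitely many entire functions $a_j,b_j$. We do not compute these functions.

*Proof.* We are in Case A, with $e^{2im\theta}=(-1)^m$.

*1) The upper bound.* Let

$$M(k)=\begin{bmatrix}w(k)&1\\1&-\bar w(k)\end{bmatrix},\qquad F=A+P.$$

For real $k$, write $q(k)=\sinh y$. The matrix $\cos\theta\,M(k)$ has the distinct eigenvalues $\cosh(y+i\theta)$ and $-\cosh(y-i\theta)$. At both of them, $T_m$ takes the value

$$\tfrac12e^{im\theta}\big(e^{my}+(-1)^me^{-my}\big)=(-ie^{i\theta})^m\,T_m(i\sinh y).$$

This proves the polynomial identity

$$T_m(\cos\theta\,M(k))=(-ie^{i\theta})^m\,T_m(iq(k))\,I. \tag{7}$$

Equation (2) says that $M(D)(f,Pf)=(Ff,PFf)$ for $f\in\mathcal D$. Hence

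$$M(D)^j(f,Pf)=(F^jf,PF^jf),\qquad f\in\operatorname{dom}F^j. \tag{8}$$

For $f\in\operatorname{dom}F^m$, equations (7) and (8) place $T_m(iq(D))(f,Pf)$ in the graph of $P$. The commutator therefore vanishes on such $f$.

It remains to count conditions. Let $f$ be a test function in $\operatorname{dom}F^j$. The leading coefficient of $M$ is invertible, so (8) gives $Pf\in H^{jn}$. The off-diagonal entries of $M^j$ have degree at most $(j-1)n$. The first row of (8) then gives $F^jf\in H^n$, and $n$ further linear conditions put $f$ in $\operatorname{dom}F^{j+1}$. All test functions lie in $\operatorname{dom}F$, so at most $(m-1)n$ conditions are needed.

*2) Minimality.* Multiples of $G_m$ qualify by statement 1. Conversely, divide $G$ by $G_m$ as a polynomial in $X$. The remainder also qualifies and has degree less than $m$ in $X$. It vanishes by Lemma 1 and Proposition 2.

*3) Monomial symbols.* The roots of $G_m(X,\sinh y)$ are $\sinh(y+2\pi ij/m)$. Its irreducible factors are therefore $X-Y$, the factor $X+Y$ when $m$ is even, and

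$$C_j=X^2-2\cos\tfrac{2\pi j}m\,XY+Y^2+\sin^2\tfrac{2\pi j}m,\qquad0<j<m/2.$$

Write $\tilde C=C(q(X),q(Y))$. A nonzero $Q\in\mathcal I(P)$ shares a factor with $\tilde C$ for every irreducible factor $C$ of $G_m$. Otherwise the ideal $(Q,\tilde C)$ would contain some $r(Y)\ne0$. Then $r(Y)\tilde G_m/\tilde C\in\mathcal I(P)$, contrary to Proposition 2.

Here $q=ak^n+c$ with $a,c$ real. The map $(X,Y)\mapsto(q(X),q(Y))$ extends to the projective plane and is branched only over $X=c$, $Y=c$ and the line at infinity. Each $C_j$ is a smooth real conic without real projective points. It is thus transverse to these real lines and avoids their intersections. Its pullback $\tilde C_j$ is a smooth projective plane curve, and is consequently irreducible.

So $Q$ is divisible by each $\tilde C_j$, which has degree $2n$ in $X$, and by a factor of $X^n-Y^n$. This gives

$$\deg_XQ\ge2n\lfloor(m-1)/2\rfloor+1>(m-2)n.\qquad∎$$

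## VI. General parabolic equations

We now drop Assumption 2. Let $n$ be even, and fix $\mathcal D$ by $n/2$ independent conditions at each end. Let $\mathcal W\subset\mathbb C^{n+1}$ be the convex open set of polynomials of degree $n$ whose leading coefficient has positive real part. Assumption 1 holds throughout $\mathcal W$ by Lemma 6. By *Dirichlet conditions* we mean that all derivatives of order less than $n/2$ vanish at both ends.

**Theorem 3.**

1. *For each such $\mathcal D$, we have $\operatorname{br}(P)=\infty$ for Lebesgue-almost every $w\in\mathcal W$.*
2. *Take Dirichlet conditions and $w=\nu k^n+ibk+c$, with fixed real $b\ne0$ and $c\ge0$. Then $\operatorname{br}(P)=\infty$ for all but countably many $\nu>0$.*

### A. Detection by determinants

**Lemma 3.** *Suppose $\operatorname{br}(K_*)=\infty$. For each $N$, there is a polynomial $\Delta_N(K)$ in finitely many numbers $\langle Kf,g\rangle$, with $f,g$ test functions, such that $\Delta_N(K_*)\ne0$. These can be chosen so that every $K$ of finite branch number has $\Delta_N(K)=0$ for all large $N$.*

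*Proof.* Let $\mathcal Q_N$ be the space of polynomials of degree at most $N$ in each variable. We first use the standard argument for locally linearly dependent operators, which goes back to Amitsur; see [13].

Choose a test function $f$ maximizing the rank $r$ of the map $Q\mapsto Q[K_*]f$ on $\mathcal Q_N$. Choose $Q_1,\dots,Q_r$ with independent images, and suppose $Q_0[K_*]f=0$. For any test function $g$ and any $\epsilon\ne0$, maximality shows that

$$Q_0[K_*]g,\quad Q_1[K_*](f+\epsilon g),\ \dots,\ Q_r[K_*](f+\epsilon g)$$

are dependent. Letting $\epsilon\to0$ shows that $Q_0[K_*]$ has rank at most $r$. Hence $Q_0=0$.

The distributions $D^jK_*D^lf$, for $0\le j,l\le N$, are therefore independent. We can choose $(N+1)^2$ test functions $g_s$ such that

$$\Delta_N(K)=\det\big[\langle KD^lf,D^jg_s\rangle\big]_{(j,l),s}$$

is nonzero at $K_*$.

Now suppose $Q\ne0$ has degree at most $d$ in each variable and $Q[K]$ has rank $r'$. The $(N-d+1)^2$ independent polynomials $X^aY^bQ$, with $a,b\le N-d$, send $f$ into $\sum_aD^a\operatorname{ran}Q[K]$. This space has dimension at most $r'(N-d+1)$. Hence $\Delta_N(K)=0$ for $N\ge d+r'$. ∎

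### B. Dependence on the coefficients

**Lemma 4.** *Let $f,g$ be test functions.*

1. *The number $\langle Pf,g\rangle$ is a real-analytic function of $w\in\mathcal W$.*
2. *In the family of Theorem 3(2), with $b>0$, we have $\langle P_\nu f,g\rangle\to\langle P_0f,g\rangle$ as $\nu\downarrow0$. Here $P_0$ is the gain for $A_0=b\partial_x+c$ with the condition $\phi(0)=0$.*

*Proof.* By polarization, we may take $g=f$.

*1) Analyticity.* Give $\mathcal D$ the $H^n$ norm, and set

$$\mathcal X=H^1(0,\infty;\mathcal L^2)\cap L^2(0,\infty;\mathcal D),\qquad\mathcal X_0=\{\psi\in\mathcal X:\psi|_{t=0}=0\}.$$

The optimal trajectory from $f$ belongs to $\mathcal X$ by exponential stability. Thus $\langle Pf,f\rangle$ is the minimum of

$$\mathcal J_w(\phi)=\int_0^\infty\big(\|\phi\|^2+\|\phi_t+w(D)\phi\|^2\big)dt$$

over the fixed affine space $e^{-t}f+\mathcal X_0$.

Extend $\psi\in\mathcal X_0$ by zero to negative times. Plancherel's theorem and Lemma 6, applied on the line $\operatorname{Re}s=\omega$, show that $\mathcal J_w$ is coercive on $\mathcal X_0$. The minimum therefore has the form

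$$\mathcal J_w(e^{-t}f)-\langle E_w^{-1}h_w,h_w\rangle_{\mathcal X_0}.$$

The invertible operator $E_w$ and the vector $h_w$ are polynomials in the real and imaginary parts of the coefficients of $w$. This proves analyticity.

*2) Vanishing diffusivity.* All $A_\nu$, $\nu\ge0$, are accretive, so their semigroups are contractive. Smooth functions $h$ vanishing near $0$ form a core of $A_0$. We correct such a function by a boundary layer at $L$.

The equation $\nu k^{n-1}=-ib$ has exactly $n/2$ roots $k_j$ in the lower half-plane. Their arguments are fixed, and their common modulus tends to infinity as $\nu\downarrow0$. Choose $y_\nu=\sum a_je^{ik_j(x-L)}$ to match the derivatives of $h$ of order less than $n/2$ at $L$. After dividing the equation for the $l$th derivative by $|k_j|^l$, this is a fixed Vandermonde system with bounded right-hand side. So the $a_j$ are bounded.

Let $\chi$ be smooth, equal to zero near $0$ and to one near $L$. Then $h_\nu=h-\chi y_\nu$ belongs to $\mathcal D$ and tends to $h$ in $\mathcal L^2$. Moreover, $(\nu D^n+ibD)y_\nu=0$, and the terms containing derivatives of $\chi$ are exponentially small. Thus $A_\nu h_\nu\to A_0h$.

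Lemma 7 now gives strong convergence of $S_\nu(t)=e^{-t(A_\nu+I)}$ to $S_0(t)$. The adjoints also converge strongly, because the reflection $x\mapsto L-x$ conjugates $A_\nu$ to $A_\nu^*$.

Substitute $u=v-\phi$ in (1). Then $\phi=\ell_\nu+\Gamma_\nu v$, where $\ell_\nu(t)=S_\nu(t)f$ and $\Gamma_\nu$ is time convolution with $S_\nu$. Put $B_\nu=2\Gamma_\nu-I$. In $L^2(0,\infty;\mathcal L^2)$, the cost equals $\frac12\|v\|^2+\frac12\|2\ell_\nu+B_\nu v\|^2$. Minimizing over $v$ gives

$$\langle P_\nu f,f\rangle=2\big\langle(I+B_\nu B_\nu^*)^{-1}\ell_\nu,\ell_\nu\big\rangle.$$

Since $\|S_\nu(t)\|\le e^{-t}$, dominated convergence gives $\ell_\nu\to\ell_0$ and strong convergence of $B_\nu$ and $B_\nu^*$. The inverses have norm at most one, so they converge strongly too. ∎

### C. Proof of Theorem 3

For statement 2, reflection allows us to assume $b>0$. The operator $A_0$ falls under Case B with non-self-adjoint boundary conditions. Hence $\operatorname{br}(P_0)=\infty$ by Theorem 1. Apply Lemma 3 with $K_*=P_0$. By Lemma 4, each function $\nu\mapsto\Delta_N(P_\nu)$ is real-analytic on $(0,\infty)$ and is nonzero for small $\nu$. Its zero set is countable. Every $\nu$ with finite branch number lies in one of these countably many sets.

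For statement 1, it suffices to find one $w_*\in\mathcal W$ with infinite branch number. Lemmas 3 and 4 then confine the exceptions to countably many zero sets of nonzero real-analytic functions, each of measure zero. For Dirichlet conditions, statement 2 supplies $w_*$.

For any other $\mathcal D$, some monic real $q$ of degree $n$ makes $q(D)$ nonsymmetric on $\mathcal D$. Otherwise every $D^j$, $1\le j\le n$, would be symmetric. The boundary terms at the two ends would vanish separately, since the conditions are separated. Taking $j=1,3,\dots,n-1$ in turn would force $f,f',\dots,f^{(n/2-1)}$ to vanish at both ends. These are the Dirichlet conditions.

With such a $q$, take $w_*=e^{i}q\in\mathcal W$. The number $\eta=-e^{2i}$ is not a root of unity, so Theorem 1 applies. ∎

## VII. Examples

In the table, $|\theta|<\pi/2$, and "complex Robin" means $\phi(0)=0$, $\phi_x(L)=i\phi(L)$. The parabolic problems satisfy Assumption 1 by Lemma 6. The Schrödinger and Airy problems generate contraction semigroups.

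| Uncontrolled equation | Boundary conditions | $\operatorname{br}(P)$ |
|---|---|---|
| $\phi_t=e^{i\theta}\phi_{xx}$ | Dirichlet | at most $2$ |
| Same, $\theta=\pi/2-\pi/m$, $m\ge2$ | complex Robin | between $2m-3$ and $2m$ |
| Same, $\theta/\pi$ irrational | complex Robin | $\infty$ |
| $\phi_t=i\phi_{xx}$ | complex Robin | $\infty$ |
| $\phi_t=\phi_{xxx}$ | $\phi(0)=\phi_x(0)=\phi(L)=0$ | $\infty$ |
| $\phi_t=\nu\phi_{xx}-\phi_x$ | Dirichlet | $\infty$ for all but countably many $\nu>0$ |

The last two rows are the types of equation singled out as obstacles in [4].

Theorem 2 also limits the procedure of [4] for real symbols. Take $w=k^n$ with non-self-adjoint conditions, for example $n=4$ and $\phi=\phi_{xxx}=0$ at both ends. Then $m=2$, so $X^{2n}-Y^{2n}$ belongs to $\mathcal I(P)$ but $X^n-Y^n$ does not. By Remark 1, the procedure cannot return optimal control for these conditions. The Dirichlet reaction–diffusion problem worked out in [4] is self-adjoint and is not affected.

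## VIII. Conclusions

For well-posed problems with $w=\alpha q+\beta$ and $q$ real, the infinite-horizon gain has finite branch number in exactly two situations. Either the boundary conditions are self-adjoint for $q(D)$, or $-\alpha/\bar\alpha$ is a root of unity other than $1$. In all other cases in this class, no choice of contours, finite compositions or finite-rank corrections gives a finite formula. The same conclusion holds for almost every parabolic symbol with $n/2$ conditions at each end.

The results concern exact representations. They do not exclude approximations, series with infinitely many branches, or formulas that invert an operator. We have not identified the exceptional sets in Theorem 3, so that theorem does not decide any one prescribed diffusivity. Dispersive symbols outside Assumption 2 and finite horizons are not treated.

## Appendix

The following standard results are stated in the forms used above.

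**Lemma 5** ([1, Section 6.2]). *Let $-A$ generate a strongly continuous semigroup on a Hilbert space. There is a unique bounded $P\ge0$ such that*

$$\langle Af,Pg\rangle+\langle Pf,Ag\rangle+\langle Pf,Pg\rangle=\langle f,g\rangle,\qquad f,g\in\operatorname{dom}A.$$

*Problem (1) has optimal feedback $u=-P\phi$ and optimal cost $\langle P\phi_0,\phi_0\rangle$. The closed-loop semigroup is exponentially stable.*

Stabilizability and detectability are automatic because the input and output operators are identities. The displayed identity also gives $P\operatorname{dom}A\subset\operatorname{dom}A^*$.

**Lemma 6** ([14]). *Let $n$ be even and $w\in\mathcal W$. Impose $n/2$ independent conditions of order less than $n$ at each end. There are $\omega,C>0$ such that, for $\operatorname{Re}s\ge\omega$, the operator $s+A$ is invertible and*

$$|s|\,\|f\|+\|f\|_{H^n}\le C\|(s+A)f\|,\qquad f\in\mathcal D.$$

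*In particular, $-A$ generates an analytic semigroup.*

To check the ellipticity hypotheses of [14], let $\alpha_n$ be the leading coefficient of $w$, and let $s\neq0$ with $\operatorname{Re}s\ge0$. The polynomial $\alpha_nk^n+s$ has no real roots. Its roots in the upper half-plane, and likewise in the lower, have the form $k_0\zeta^j$, where $0\le j<n/2$ and $\zeta=e^{2\pi i/n}$. Row reduction makes the orders $d_l$ of the conditions at each end distinct. The Lopatinskii determinant is then a nonzero multiple of the Vandermonde determinant of the distinct numbers $\zeta^{d_l}$.

**Lemma 7** (Trotter–Kato; [15, Chapter 1, Theorem 6.1]). *Let $-A_\nu$, $\nu\ge0$, generate strongly continuous contraction semigroups. Suppose that for every $h$ in a core of $A_0$ there are $h_\nu\in\operatorname{dom}A_\nu$ with $h_\nu\to h$ and $A_\nu h_\nu\to A_0h$ as $\nu\downarrow0$. Then $e^{-tA_\nu}\to e^{-tA_0}$ strongly for every $t\ge0$.*
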